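# A decidable extension of FP2 with open arguments, disjunction, and odd-cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baselice and Bonatti proved that call-safe queries are decidable over FP2, a class of normal programs with function symbols and no odd-cycles among ground atoms. We extend their theorem to a class FPO of disjunctive programs whose predicates may also have *open* arguments. These need not be bound or decrease during recursion, but they obey a one-variable condition and a guard condition. FPO contains the FP2, argument restricted and FDNC programs, and it admits denials and infinitely many odd-cycles. We prove that: (i) consistency is decidable in FPO; (ii) credulous and skeptical inference are decidable for first-order queries with ground input arguments and at most one variable in each open argument and each side of an equation; (iii) this inference problem is Ackermann-complete, and is so already for FP2; (iv) membership is NP-complete for both classes. The last two results answer the complexity questions left open for FP2.

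**Keywords:** Answer set programming with function symbols, Infinite stable models, Norms, Monadic second-order logic.

## 1 Introduction

With function symbols, the existence of a stable model is $\Sigma^1_1$-complete (Marek et al. 1994). Three main approaches recover decidability.

- The first makes the grounding finite, as in argument restricted programs (Lierler and Lifschitz 2009) and their successors (Greco et al. 2013; Asuncion et al. 2019). It excludes predicates with infinite extensions.
- The second makes the models tree-like, as in FDNC programs (Eiter and Šimkus 2010), bidirectional programs (Eiter and Šimkus 2009) and guarded rules (Gottlob et al. 2021). It excludes most programs that compute with lists and formulas.
- The third makes each query depend on finitely many atoms, as in finitary programs (Bonatti 2004) and the class FP2 (Baselice and Bonatti 2010). It cannot search an unbounded future or impose a constraint on infinitely many objects.

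Baselice and Bonatti proved that call-safe queries over FP2 programs can be answered from a finite, computable ground program. They left open the complexity of membership and inference, support for disjunction, and integration with FDNC.

This paper addresses these questions with a class, FPO, that combines the three approaches within a single predicate. Its *input* arguments are controlled by norms, its *output* arguments by a ranking, and its *open* arguments range over a tree-like structure. For example, an interpreter for a temporal logic can take a formula as input and a situation as an open argument.

We first eliminate inputs and outputs, obtaining a finite nonground program of explicitly bounded size. We then translate that program into monadic second-order logic (MSO). The resulting upper bound is matched by a lower bound for FP2, so the extension stays in the same complexity class.

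Section 2 fixes the notation. Sections 3 and 4 introduce modes and the conditions on recursion. Section 5 proves a quantitative finiteness theorem and the correctness of the elimination. Section 6 defines FPO and proves the main result, Theorem 6.6. Section 7 determines the complexity and shows that three of the restrictions cannot simply be dropped. Related work and a summary close the paper.

## 2 Preliminaries and notation

A *rule* has the form
$$A_1\vee\dots\vee A_k\leftarrow B_1,\dots,B_m,\ \mathtt{not}\,C_1,\dots,\mathtt{not}\,C_l\qquad(k\ge1).$$
The $A_i$ are its *head atoms* and the $B_i$ form its *positive body*. It is *normal* if $k=1$, *disjunctive* if $k>1$, and *definite* if $k=1$ and $l=0$. It is *safe* if all its variables occur in the positive body; we do not require safety. A *denial* $\leftarrow \mathit{Body}$ abbreviates $e\leftarrow \mathit{Body},\mathtt{not}\,e$, with $e$ a fresh propositional symbol.

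A *program* $P$ is a finite set of rules with a finite signature $\Sigma$ of function symbols. Throughout, $\Sigma$ contains a constant and a symbol of positive arity, and $U$ is the set of ground terms. The *size* $n\ge2$ of $P$ counts the symbol occurrences in $P$ and $\Sigma$, with arities written in unary. Ground programs, such as the instantiation $\mathsf{Ground}(P)$, may be infinite.

The *reduct* $G^M$ of a ground program $G$ is obtained by deleting the rules that negate an atom of $M$ and erasing the remaining negative literals. A set $M$ is a *stable model* of $G$ if it is a minimal model of $G^M$. The stable models of $P$ are those of $\mathsf{Ground}(P)$, and $P$ is *consistent* if it has one. A sentence is a *credulous* (*skeptical*) consequence of $P$ if it holds in some (every) stable model, with quantifiers ranging over $U$.

A *link* of a rule is a pair $(A,B)$ of distinct atom occurrences with $A$ in the head. It is *negative* if $B$ is negated, and *positive* otherwise, including when $B$ is another head atom. The *dependency graph* has an edge $\mathsf{pred}(A)\to\mathsf{pred}(B)$ for each link, with the same sign. An *odd-cycle* is a cycle with an odd number of negative edges. *Component* always means strongly connected component. The *height* of a predicate is the number of predicates reachable from it, itself included.

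Let $\mathsf{Horn}(P)$ consist of the rules $A_i\leftarrow B_1,\dots,B_m$, for all rules of $P$ and all their head atoms.

**Lemma 2.1.** *Let $N$ be a Herbrand model of $\mathsf{Horn}(P)$. Every stable model of $P$ is contained in $N$. Deleting from $\mathsf{Ground}(P)$ the rules whose positive body is not contained in $N$ does not change the stable models.*

*Proof.* If $I$ is a model of a reduct of either program, so is $I\cap N$. Hence the minimal models of both reducts lie in $N$. Every subset of $N$ satisfies the deleted rules. ∎

A set $S$ of atoms *splits* a ground program $G$ if every rule with a head atom in $S$ has all its atoms in $S$. Let $G_S$ be the set of these rules. To *evaluate* $G\setminus G_S$ at $M_0\subseteq S$, delete the rules with a body literal over $S$ that is false in $M_0$, and erase the other literals over $S$. The splitting theorem (Lifschitz and Turner 1994) states that $M$ is a stable model of $G$ iff $M\cap S$ is a stable model of $G_S$ and $M\setminus S$ is a stable model of $G\setminus G_S$ evaluated at $M\cap S$.

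**Lemma 2.2.** *Let $S_0\subseteq S_1\subseteq\cdots$ split $G$ and cover all atoms. If $M\cap S_i$ is a stable model of $G_{S_i}$ for every $i$, then $M$ is a stable model of $G$.*

*Proof.* Every rule lies in some $G_{S_i}$, so $M$ satisfies $G^M$. If $M'\subseteq M$ satisfies $G^M$, then $M'\cap S_i$ satisfies $(G_{S_i})^{M\cap S_i}$. Thus $M'\cap S_i=M\cap S_i$ for every $i$. ∎

We use Rabin's (1969) theorem: for a finite alphabet $\Delta$, the MSO theory of the tree $\Delta^*$ with its successor relations is decidable. The automata-based procedure takes primitive recursive time in the size of $\Delta$ and of the sentence.

Let $F_0(x)=x+1$ and $F_{k+1}(x)=F_k^{x+1}(x)$, where exponents on functions denote iteration. The following facts are standard. The value $F_k(x)$ is monotone in $k$ and $x$, we have $F_k(1)\ge k$, and $F_3(x)\ge 2^{2^{2^x}}$ for $x\ge2$. Each $F_k$ is primitive recursive, and each unary primitive recursive function is bounded by $F_k(x+1)$ for some $k$.

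The class ACK consists of the problems decidable in time $F_k(k)$, where $k$ is a primitive recursive function of the input length. It does not depend on the machine model, and hardness refers to primitive recursive many-one reductions (Schmitz 2016).

## 3 Norms and modes

The *norm* $|\vec t\,|$ of a sequence of terms is its number of symbol occurrences, variables included. We write:

- $\vec t\preccurlyeq\vec u$ if $|\vec t\,|\le|\vec u|$ and no variable occurs more often in $\vec t$ than in $\vec u$;
- $\vec t\prec\vec u$ if $\vec t\preccurlyeq\vec u$ and $|\vec t\,|<|\vec u|$;
- $\vec t\precsim\vec u$ if $\vec t\preccurlyeq\vec u$, or every variable of $\vec t$ or $\vec u$ occurs strictly more often in $\vec u$ than in $\vec t$.

These are the comparisons of Baselice and Bonatti (2010), in the syntactic form given by their Theorem 3.1.

**Lemma 3.1.** *Let $\sigma$ be a grounding substitution. If $\vec t\preccurlyeq\vec u$ then $|\vec t\sigma|\le|\vec u\sigma|$, and the inequality is strict if $\vec t\prec\vec u$. If $\vec t\precsim\vec u$ then $|\vec t\sigma|\le\max(|\vec u\sigma|,|\vec t\,|^2)$.*

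*Proof.* Let $X$ occur $a_X$ times in $\vec t$. The first two claims follow from $|\vec t\sigma|=|\vec t\,|+\sum_Xa_X(|X\sigma|-1)$. If every variable occurs more often in $\vec u$, then $|\vec u\sigma|\ge\sum_X(a_X+1)|X\sigma|$. So $|\vec t\sigma|>|\vec u\sigma|$ implies $\sum_X|X\sigma|<|\vec t\,|$, and hence $|\vec t\sigma|\le|\vec t\,|^2$. ∎

Constants and variables have depth 0. We write $d(X,t)$ for the greatest depth of an occurrence of $X$ in $t$.

**Definition 3.2 (Modes).** A *mode* partitions the argument positions of each predicate into *input*, *output* and *open* positions, and selects a subset $\pi$ of the input positions. The corresponding argument sequences of an atom $A$ are $A[\mathsf{in}]$, $A[\mathsf{out}]$, $A[\mathsf{open}]$ and $A[\pi]$. Its $i$th argument is $A[i]$.

A variable of a rule is *bound* if it occurs in some input or output argument of that rule, and *open* otherwise.

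Bound variables may also occur in open arguments.

## 4 Controlling recursion and odd-cycles

**Definition 4.1.** A link $(A,B)$ is *descending* if its predicates lie in different components of the dependency graph, or $B[\pi]\prec A[\pi]$. It is *level* if it is not descending, $B[\pi]\preccurlyeq A[\pi]$, and $B[\mathsf{in}]\precsim A[\mathsf{in}]$.

The *level graph* has a signed edge $\mathsf{pred}(A)\to\mathsf{pred}(B)$ for each level link $(A,B)$ such that $B[\mathsf{in}]$ contains a variable.

**Definition 4.2.** A mode *controls* $P$ if there is a function $\alpha$ from output positions to $\mathbb N$ such that the following conditions hold.

**(C1)** Every link is descending or level.

**(C2)** For each rule and each of its head atoms $A$, the positive body has a listing $B_1,\dots,B_m$ with the following property. Let $V_j$ be the set of variables of $A[\mathsf{in}],B_1[\mathsf{out}],\dots,B_j[\mathsf{out}]$. Then the variables of each $B_j[\mathsf{in}]$ lie in $V_{j-1}$, and all bound variables of the rule lie in $V_m$.

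**(C3)** In that listing, let $r\ge0$ be greatest such that the links $(A,B_1),\dots,(A,B_r)$ are all descending. If a variable $X\notin V_r$ occurs in an output $A[i]$, then it occurs in an output $B[j]$ of a positive body atom such that $(A,B)$ is level and
$$\alpha(\mathsf{pred}(A),i)-\alpha(\mathsf{pred}(B),j)\ \ge\ d(X,A[i])-d(X,B[j]).$$

**(C4)** Each component of the level graph can be coloured with 0 and 1 so that its positive edges join equal colours and its negative edges join different colours. Moreover, every predicate that occurs with nonground inputs in the head of a disjunctive rule receives colour 1.

Condition (C2) adapts the call-safeness of FP2, and the inequality in (C3) is that of Lierler and Lifschitz (2009). For normal programs, (C4) says that the level graph has no odd-cycle: colour each component by the parity of paths from a fixed vertex. Predicates without inputs are isolated in the level graph, so (C4) places no restriction on them.

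We always take $\alpha\le n^2$. Indeed, once the listings and witnesses are fixed, (C3) is a system of difference constraints with at most $n$ unknowns and constants of absolute value at most $n$. Its least nonnegative solution is given by weights of simple paths in the constraint graph.

**Example 4.3.** This program guesses a valuation in every situation $S$ and interprets temporal formulas whose modalities carry a list $L$ of actions.

```
member(X,[X|Y]).
member(X,[Y|Z])     ← member(X,Z).
val(V,S) ∨ nval(V,S).
holds(at(V),S)      ← val(V,S).
holds(neg(F),S)     ← not holds(F,S).
holds(and(F,G),S)   ← holds(F,S), holds(G,S).
holds(next(L,F),S)  ← member(A,L), holds(F,do(A,S)).
holds(ev(L,F),S)    ← holds(F,S).
holds(ev(L,F),S)    ← member(A,L), holds(ev(L,F),do(A,S)).
```

For `member`, let position 1 be an output and position 2 an input. For the other predicates, let position 1 be an input and position 2 be open. Let $\pi$ select all inputs. The only level links are those between `val` and `nval` and the recursive link of the last rule. They are positive, and the mode controls the program.

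To require that a ground formula $\psi$ hold everywhere, add `bad(S) ← not holds(ψ,S), not bad(S)`, with the argument of `bad` open. The program is still controlled, although its grounding has infinitely many odd-cycles.

## 5 Calls, residual programs, and stable models

In this section $P$ is a controlled program of size $n$. Nothing is assumed about its open arguments. We specialize $P$ on its inputs and outputs and keep the open arguments symbolic, as in partial evaluation (Jones et al. 1993).

### 5.1 Calls and viable instances

The *projection* of an atom or program is obtained by deleting its open arguments. Let $\mathcal N$ be the least model of the projection of $\mathsf{Horn}(P)$.

A *bound instance* of a rule substitutes ground terms for exactly its bound variables. It is *viable* if the projections of its positive body atoms lie in $\mathcal N$. By (C2), each projected Horn rule contains all the bound variables of the rule it comes from. Hence every atom of $\mathcal N$ is the projection of a head atom of a viable instance whose positive body has been derived earlier.

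The *size* of an atom $A$ in a bound instance, or of its projection, is $|A[\mathsf{in}]|+|A[\mathsf{out}]|$. A *call* is a predicate together with ground values for its inputs. The norm $|c|$ of a call is the norm of these values. Its *rank* is the pair formed by the height of its predicate and the norm of its $\pi$-arguments. Ranks are ordered lexicographically.

Let $\mathsf{Inst}(c)$ be the set of viable instances having a head atom with call $c$. The *call graph* has an edge from the call of $A$ to the call of $B$ for each link $(A,B)$ of each viable instance. The edge is descending or level according to the original link of $P$. Lemma 3.1 immediately gives the following.

**Lemma 5.1.** *A descending edge strictly decreases the rank. A level edge $c\to c'$ does not increase the rank, and satisfies $|c'|\le\max(|c|,n^2)$.*

### 5.2 Finiteness and size bounds

A function $\Phi$ *bounds* a call $c$ if, for every $x\ge\max(|c|,n^2)$ and every $c'$ reachable from $c$ (including $c$), all atoms occurring in $\mathsf{Inst}(c')$ have size at most $\Phi(x)$.

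**Lemma 5.2.** *Let $\Phi\ge F_3$ be nondecreasing. If $\Phi$ bounds all calls of rank less than $\rho$, then $\Phi^{4n+3}$ bounds all calls of rank at most $\rho$.*

*Proof.* Fix $x\ge n^2$. Let $L$ be the set of calls of rank at most $\rho$ and norm at most $x$. By Lemma 5.1, $L$ is closed under level edges. Consider any viable instance $R\sigma$ with a head atom $A\sigma$ whose call is in $L$, and take the listing for $A$ given by (C2). We first observe:

$(*)$ If $(A,B_j)$ is descending and the variables of $V_{j-1}$ have values of norm at most $y$, where $y\ge x$, then $B_j\sigma$ has size at most $\Phi^2(y)$.

Indeed, the call $c'$ of $B_j\sigma$ has rank less than $\rho$ and norm at most $ny\le\Phi(y)$. The projection of $B_j\sigma$ is in $\mathcal N$, so it is also the projection of a head atom in $\mathsf{Inst}(c')$. The hypothesis on $\Phi$ gives $(*)$.

*Step 1: the descending prefix.* The values of the variables in $V_0$ have norm at most $x$. Applying $(*)$ at most $n$ times, those of the variables in $V_r$ have norm at most $y_0=\Phi^{2n}(x)$.

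*Step 2: the outputs of calls in $L$.* We claim that in every $p$-atom of $\mathcal N$ whose call is in $L$, the argument at output position $i$ has depth at most $y_0+n+\alpha(p,i)$. Use induction on its derivation, and let it be the projection of $A\sigma$ as above. Since $A[i]$ has depth at most $n$, it suffices to bound $d(X,A[i])+\mathrm{depth}(X\sigma)$ for each variable $X$ of $A[i]$.

For $X\in V_r$, Step 1 gives the bound $n+y_0$. Otherwise, take $B[j]$ from (C3). The call of $B\sigma$ is in $L$, so by induction
$$d(X,B[j])+\mathrm{depth}(X\sigma)\le y_0+n+\alpha(\mathsf{pred}(B),j).$$
The inequality of (C3) now yields the claim.

These depths are at most $3y_0$, and a term of depth $D$ has norm at most $n^{D+1}$. So the atoms of $\mathcal N$ with calls in $L$ have size at most
$$x+n^{3y_0+2}\le y_0^{3y_0+3}\le\Phi(y_0)=:y_1 .$$

*Step 3: the whole instance.* Go through $B_1,\dots,B_m$ again, starting from the bound $y_1$. Use Step 2 for level links and $(*)$ for descending links. By (C2), all bound variables have values of norm at most $\Phi^{2n}(y_1)$. Hence every atom of $R\sigma$ has size at most $y_2=\Phi^{2n+1}(y_1)=\Phi^{4n+2}(x)$.

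*Step 4: reachable calls.* A path from $L$ with only level edges ends in $L$, where Step 3 applies. On any other path from $L$, the first descending edge leads to a call of rank less than $\rho$ and norm at most $y_2$. From there on, all sizes are at most $\Phi(y_2)=\Phi^{4n+3}(x)$. ∎

The next theorem is a quantitative counterpart, for controlled programs, of the strong finiteness theorem for FP2.

**Theorem 5.3 (Bounded finiteness).** *The function $F_{2h+3}$ bounds every call whose predicate has height at most $h$. In particular, each call reaches finitely many calls, and each $\mathsf{Inst}(c)$ is finite.*

*Proof.* We use induction on $h$; the case $h=0$ is vacuous. Assume the claim for $h$ and put $k=2h+3$. By Lemma 5.2 and induction on $m$, the $(4n+3)^{m+1}$-fold iterate of $F_k$ bounds all calls of rank at most $(h+1,m)$.

Let $c$ have rank $(h+1,m)$ and let $x\ge\max(|c|,n^2)$. Then $m,n\le x$ and $x\ge4$. Put $z=(4x+3)^{x+1}$, so that $x\le z\le F_3(x)$. The bound just obtained is at most
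$$F_k^{z}(x)\le F_{k+1}(z)\le F_{k+1}^2(x)\le F_{k+2}(x).$$
Finiteness follows because there are finitely many ground terms of each norm. ∎

### 5.3 Residual programs and stable models

For $x\ge n^2$, let $W_x$ be the set of calls reachable from calls of norm at most $x$. The *residual program* is
$$\mathsf{Res}(P,x)=\bigcup_{c\in W_x}\mathsf{Inst}(c),$$
over the signature $\Sigma$. For a set $W$ of calls, let $\mathsf{At}(W)$ be the set of ground atoms whose calls are in $W$.

We must show that the omitted rules cannot eliminate a stable model of the residual program. This rests on the consistency of signed programs (cf. Turner 1994), which we prove in the form needed.

**Lemma 5.4.** *Let $H$ be a ground program whose atoms are coloured 0 and 1. Suppose that in each rule the head and positive body have one colour and the negated atoms have the other. Suppose also that all rules with heads of colour 0 are normal. Then $H$ has a stable model.*

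*Proof.* Let $H_i$ consist of the rules with heads of colour $i$. For a set $Y$ of atoms of colour 1, let $\Gamma(Y)$ be the least model of $H_0^Y$, and put $K(Y)=H_1^{\Gamma(Y)}$. Then $\Gamma$ is antimonotone and $K$ is monotone.

Let $\mathcal Y=\{Y: Y\models K(Y)\}$. It contains the set of all atoms of colour 1. Let $Y$ be the intersection of a nonempty chain in $\mathcal Y$, and take a rule of $K(Y)$ whose body lies in $Y$. Its head meets every member of the chain and, being finite, meets $Y$. So $Y\in\mathcal Y$.

By Zorn's lemma, $\mathcal Y$ has a minimal member $Y$. If $Y'\subseteq Y$ satisfies $K(Y)$, it satisfies $K(Y')$, whence $Y'=Y$. Thus $Y$ is a minimal model of $H_1^{\Gamma(Y)}$, and $\Gamma(Y)\cup Y$ is a stable model of $H$. ∎

**Theorem 5.5 (Reduction).** *Let $P$ be controlled, let $h$ be the greatest height of its predicates, and let $x\ge n^2$.*

1. *$\mathsf{Res}(P,x)$ is finite and computable in time elementary in $F_{2h+3}(x)$.*
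2. *Its stable models are exactly the sets $M\cap\mathsf{At}(W_x)$, where $M$ is a stable model of $P$.*

*Proof.* (1) Put $b=F_{2h+3}(x)$. Enumerate the set $E$ of bound instances all of whose atoms have size at most $b$. There are at most $n(n+1)^{bn}$ of them, and $\mathsf{Res}(P,x)\subseteq E$ by Theorem 5.3.

Compute the least model $\mathcal N'$ of the projection of $\mathsf{Horn}(E)$, which is a finite ground program. Clearly $\mathcal N'\subseteq\mathcal N$. Conversely, every atom of $\mathcal N$ with its call in $W_x$ lies in $\mathcal N'$, by induction on its derivation: the deriving instance is in $E$, and its body calls are in $W_x$.

So for $c\in W_x$, the set $\mathsf{Inst}(c)$ consists of the members of $E$ that have a head atom with call $c$ and whose positive body projects into $\mathcal N'$. A graph search from the calls of norm at most $x$ now produces $W_x$ and $\mathsf{Res}(P,x)$.

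(2) The ground atoms whose projections lie in $\mathcal N$ form a model of $\mathsf{Horn}(P)$. By Lemma 2.1, we may replace $P$ with the grounding $G$ of its viable instances. If $W$ is closed under edges of the call graph, then $\mathsf{At}(W)$ splits $G$. For $W=W_x$, the bottom part is $\mathsf{Ground}(\mathsf{Res}(P,x))$. Hence stable models of $P$ restrict to stable models of the residual program.

For the converse, let $M_0$ be a stable model of $\mathsf{Res}(P,x)$. There are countably many calls, and each reaches finitely many. So there is a chain $W_x=W^0\subseteq W^1\subseteq\cdots$ of closed sets that covers all calls and adds one component of the call graph at each step. By Lemma 2.2, it suffices to extend a stable model $M_i$ of $G_{\mathsf{At}(W^i)}$ across one such component $D=W^{i+1}\setminus W^i$.

Let $H$ consist of the rules of $G$ with a head atom in $\mathsf{At}(D)$, evaluated at $M_i$. The head atoms of a rule are linked in both directions, so all atoms of $H$ lie in $\mathsf{At}(D)$.

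By Lemma 5.1, every edge inside $D$ is level. Every call in $D$ has norm greater than $n^2$, so it can arise only from an atom of $P$ with nonground inputs. Therefore each edge inside $D$ comes from an edge of the level graph, and the predicates of $D$ lie in one component of that graph.

Colour the atoms of $H$ as their predicates are coloured in (C4). The hypotheses of Lemma 5.4 hold, so $H$ has a stable model. By the splitting theorem, its union with $M_i$ is the required extension. ∎

## 6 The class FPO

We now restrict the open arguments so that reasoning over residual programs becomes decidable.

**Definition 6.1 (FPO).** A program is in FPO if it is controlled by a mode that satisfies the following conditions.

**(O1)** Each open argument contains at most one open variable, possibly several times.

**(O2)** If a head atom $A$ contains two or more open variables, then they all occur in one positive body atom $B$, called its *guard*. Moreover, either $(A,B)$ is descending, or every argument of $A$ containing an open variable is also an argument of $B$.

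A *call-safe query* is a first-order sentence with equality, in the language of the program, such that under some mode of this kind:

- every atom has ground inputs;
- every open argument, and each side of every equation, contains at most one variable.

Every ground atom is call-safe, and the output arguments of a query are unrestricted.

We recall the definition of FP2 in our notation. A normal program is in FP2 if each predicate has sets of positions $\pi\subseteq\tau$ with two properties.

- In each component of the dependency graph, either (a) all internal links $(A,B)$ satisfy $B[\pi]\prec A[\pi]$; or (b) there is no odd-cycle, and for each internal link $\pi$ selects all arguments of both atoms and $B[\pi]\precsim A[\pi]$.
- Each rule body can be ordered so that every variable outside the $\tau$-arguments of the head occurs in the body, and each of its occurrences in a $\tau$-argument or negative literal is preceded by a positive literal containing it.

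Such a $\tau$ is a *call pattern*.

**Proposition 6.2.** *FPO contains:*

1. *every FP2 program, with any of its call patterns as the input positions and no open positions;*
2. *every argument restricted program $Q$, and its union with any FP2 program none of whose head predicates occurs in $Q$;*
3. *every FDNC program;*
4. *every safe program in which each first argument contains at most one variable, and all other arguments are constants or variables that occur in no first argument of the rule.*

*Proof.* (1) Make $\tau$ the inputs and the other positions outputs. The ordering of the bodies gives (C2). In components of type (a), keep $\pi$. All links are descending, so $r=m$ and (C3) is vacuous. In the remaining components, replace $\pi$ by the empty set. Their internal links become level and their predicates have no outputs, so (C1) and (C3) hold. They have no odd-cycles, which gives (C4).

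In a mode without inputs, (C1) and (C4) always hold. We use this in the remaining cases.

(2) A safe program is argument restricted if some $\alpha$ satisfies the inequality of (C3), for every variable of every head argument and a suitable argument of the positive body. We may shift $\alpha$ to be nonnegative. Make all positions outputs and list the descending atoms first. Then (C2) follows from safety, and a variable outside $V_r$ has its witness on a level link.

In the union, use this mode for the predicates of $Q$ and the mode of (1) for the others. Links from the FP2 rules into $Q$ are descending, and turning their inputs into outputs preserves (C2) and (C3).

(3) Make all positions open. In FDNC, function symbols are unary, which gives (O1). A head atom with two variables has the form $p(X,Y)$ and is accompanied by a positive body atom $q(X,Y)$, which gives (O2).

(4) Make the first positions open and the others outputs. Put $\alpha=0$ and list the descending atoms first. Safety gives (C2) and (C3), and each atom has at most one open variable. ∎

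**Example 6.3.** Both programs of Example 4.3 are in FPO, since `A` is bound in `do(A,S)`. They belong to none of the classes of Proposition 6.2. Also in FPO is

```
append([],L,L).
append([X|Xs],L,[X|Ys]) ← append(Xs,L,Ys).
```

with position 1 an input selected by $\pi$ and the other positions open. The first position alone is not a call pattern in FP2.

**Example 6.4.** The FPO program `p(X) ∨ q(X).  ok ← p(X).  ← not ok.` has as extensions of `p` exactly the nonempty subsets of $U$. No FP2 program $P$ has this property, even with auxiliary predicates.

Otherwise, take stable models of $P$ in which the extensions of `p` are distinct singletons. A subsequence converges atom by atom to a set $M$ in which `p` is empty. Each $\mathsf{Res}(P,x)$ is finite and ground, so $M$ agrees on $\mathsf{At}(W_x)$ with a member of the sequence. By Theorem 5.5 and Lemma 2.2, $M$ is stable, a contradiction.

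### 6.1 Inference in FPO

Let $T$ be a finite set of terms with no variable other than $X$. Write $t(u)$ for the result of substituting $u$ for $X$ in $t$. Let $\mathcal U_T$ be the structure with universe $U$ and, for each $t\in T$, the relation $\{(u,t(u)):u\in U\}$.

The next proof uses the decomposition of one-variable terms of Seidl and Verma (2008, Lemmas 2 and 4). We reprove the part that we need.

**Lemma 6.5.** *The MSO theory of $\mathcal U_T$ is decidable, in time primitive recursive in $\Sigma$, $T$ and the sentence.*

*Proof.* A *context* is a term other than $X$ whose set of variables is $\{X\}$. It is *irreducible* if it is not of the form $s(t)$ for contexts $s,t$. By induction on the norm, each context is a computable composition of irreducible ones.

Let $J$ contain such factors for all contexts in $T$, together with $f(X)$ for every unary $f\in\Sigma$. Let $k\ge1$ bound the norms of the terms in $J\cup T$. Call a ground term *large* if its norm exceeds $k^2$, and *small* otherwise.

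*A large term has at most one representation $s(u)$ with $s\in J$.* Suppose that $s(u)=t(v)$ is large, with $s,t\in J$ and $|v|\le|u|$. Then $|v|>k$. Replace every occurrence of $v$ in this term by $X$.

A subterm at a nonvariable position of $s$ or $t$ either has norm at most $k$ or properly contains $u$ or $v$. So it differs from $v$. The replacement therefore turns $t(v)$ into $t$, and $s(u)$ into $s(u')$ for some $u'$. Thus $t=s(u')$. Since $t$ is irreducible, $u'=X$, so $s=t$ and $u=v$.

Call a large term a *root* if it is not $s(u)$ with $s\in J$ and $u$ large. By the uniqueness just proved, the large terms form disjoint complete $J$-branching trees, one for each root. Finitely many roots have the form $s(u)$ with $s\in J$ and $u$ small; call them *attached*. They can be computed.

If all arities are at most 1, every root is attached. Otherwise there are infinitely many unattached roots. To see this, take $f$ of arity at least 2 and terms with $|u|>k$ and $|v|>k|u|$. If $f(u,v,\dots,v)=s(w)$ with $s\in J$, then $u$ must contain $w$. But then $|v|\le k|w|\le k|u|$, which is false.

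Now encode terms by words. Give each small term and each attached root its own letter. Encode the unattached roots, if any, by $\#,\#\#,\dots$ in any order. For large $u$ and $s\in J$, encode $s(u)$ by the code of $u$ followed by a letter for $s$.

The codes form a regular language. The graph of each $s\in J$ is a successor relation on the codes of large terms, plus a finite computable set of pairs. Every member of $T$ is $X$, a small ground term, or a composition of members of $J$. So a copy of $\mathcal U_T$ is effectively MSO-definable in a tree $\Delta^*$, and Rabin's theorem applies. All the constructions are primitive recursive. ∎

**Theorem 6.6 (Main theorem).** *For programs $P$ in FPO and call-safe queries $\varphi$, it is decidable whether $P$ is consistent and whether $\varphi$ is a credulous or a skeptical consequence of $P$. The time required is at most*
$$g\big(F_{2h+3}(\max(n^2,|\varphi|))\big),$$
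*where $n$ is the size of $P$, $h$ is the greatest height of its predicates, $|\varphi|$ is the length of $\varphi$, and $g$ is a fixed primitive recursive function.*

*Proof.* Consistency and skeptical inference reduce to credulous inference, using a valid sentence and $\neg\varphi$ respectively. A suitable mode can be found by exhaustive search. Put $x=\max(n^2,|\varphi|)$. All atoms of $\varphi$ have calls in $W_x$, so by Theorem 5.5 we may replace $P$ with $\mathsf{Res}(P,x)$.

*Step 1: removing the ground arguments.* Rewrite each $p$-atom of $\mathsf{Res}(P,x)$ with inputs $\vec a$, outputs $\vec b$ and open arguments $\vec t$ as $p_{\vec a,\vec b}(\vec t\,)$. Call the resulting program $Q$. By (O1), each of its arguments contains at most one variable.

Replace each $p$-atom $A$ of $\varphi$, with inputs $\vec a$, by the disjunction of the formulas
$$p_{\vec a,\vec b}(A[\mathsf{open}])\ \wedge\bigwedge_{Y\text{ in }A[\mathsf{out}]}Y=Y\theta .$$
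The disjunction ranges over the predicates $p_{\vec a,\vec b}$ of $Q$ for which a substitution $\theta$ gives $A[\mathsf{out}]\theta=\vec b$. The resulting sentence $\varphi'$ holds in a stable model of $Q$ iff $\varphi$ holds in the corresponding stable model of $\mathsf{Res}(P,x)$.

Let $T$ contain all arguments and sides of equations in $Q$ and $\varphi'$, with their variable renamed to $X$.

*Step 2: each derivable atom is described by one term.* Regard each $t\in T$ as a function on $U$, constant if $t$ is ground. If $t$ is nonground, this function is injective and has a partial inverse $t^{-1}$. An *address* of length $\ell$ is a formal composition of $\ell$ such functions and inverses. It denotes a partial function whose graph is first-order definable in $\mathcal U_T$.

Let $\eta(p)$ be the height of $p$ in $Q$. We claim that every $p$-atom of the least model of $\mathsf{Horn}(Q)$ has the form
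$$p(w_1(z),\dots,w_k(z)),\tag{1}$$
where $z\in U$ and the $w_i$ are addresses of length at most $2\eta(p)$.

Use induction on the derivation. Ground arguments of the deriving head have addresses of length 1. If this head has at most one variable, take $z$ to be its value, or any term if there is no variable. Otherwise, apply the induction hypothesis to the guard given by (O2), with predicate $q$, and keep the same $z$. There are two cases.

- The nonground arguments of the head are arguments of the guard. Reuse their addresses, since $\eta(q)\le\eta(p)$.
- The link to the guard is descending. Dependencies in $Q$ follow edges of the call graph, so $q$ does not reach $p$, by Lemma 5.1. Hence $\eta(q)<\eta(p)$. For a head argument $s(Y)$, the guard has an argument $t(Y)$ containing $Y$, with some address $w$. Then $s\circ t^{-1}\circ w$ is an address for the head argument, of length at most $2\eta(q)+2\le2\eta(p)$.

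This proves the claim. By Lemma 2.1, all atoms in stable models of $Q$ have the form (1).

*Step 3: translation into MSO.* Introduce a set variable $Z_{p,\vec w}$ for each of the finitely many choices of $p$ and $\vec w$ in (1). A valuation $\vec Z$ of these variables represents the interpretation
$$I(\vec Z)=\{p(w_1(z),\dots,w_k(z)) : z\in Z_{p,\vec w}\text{ and all }w_i(z)\text{ are defined}\}.$$
Every set $M$ of atoms of the form (1) is represented, by taking $Z_{p,\vec w}=\{z:p(\vec w(z))\in M\}$. In particular, so are all stable models and all their subsets.

For an atom $p(t_1,\dots,t_k)$ of $Q$ or $\varphi'$, membership in $I(\vec Z)$ is expressed over $\mathcal U_T$ by
$$\bigvee_{\vec w}\exists z\,\Big(z\in Z_{p,\vec w}\wedge\bigwedge_i t_i=w_i(z)\Big).$$
Hence we can write formulas $\mathit{Query}(\vec Z)$ for $I(\vec Z)\models\varphi'$, and $\mathit{Sub}(\vec Y,\vec Z)$ for $I(\vec Y)\subseteq I(\vec Z)$.

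We can also write a formula $\mathit{Mod}(\vec Y,\vec Z)$ saying that $I(\vec Y)$ satisfies the reduct of $\mathsf{Ground}(Q)$ by $I(\vec Z)$. For each rule and all values of its variables, it states: if the positive body lies in $I(\vec Y)$ and no negated atom lies in $I(\vec Z)$, then some head atom lies in $I(\vec Y)$.

Thus $\varphi'$ is a credulous consequence of $Q$ iff $\mathcal U_T$ satisfies
$$\exists\vec Z\,\Big(\mathit{Query}(\vec Z)\wedge \mathit{Mod}(\vec Z,\vec Z)\wedge\forall\vec Y\big(\mathit{Sub}(\vec Y,\vec Z)\wedge \mathit{Mod}(\vec Y,\vec Z)\to \mathit{Sub}(\vec Z,\vec Y)\big)\Big).$$
Lemma 6.5 decides this sentence. Everything after the construction of $\mathsf{Res}(P,x)$ is primitive recursive, so the time bound follows from Theorem 5.5. ∎

By Proposition 6.2(1), this theorem contains the decidability of call-safe inference in FP2.

## 7 Complexity and limits

**Theorem 7.1.**

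1. *Credulous and skeptical inference of call-safe queries are ACK-complete, both for FPO and for FP2. Hardness holds for definite programs and ground atomic queries.*
2. *A language of strings is primitive recursive iff it equals $\{w:\mathit{accept}(w)\text{ is a credulous consequence of }P\}$ for some $P$ in FP2, where strings are written as lists. The same holds with FPO in place of FP2.*

*Proof.* Theorem 6.6 gives both upper bounds. In general $h\le n$, so the running time is at most $F_k(k)$ for some $k$ polynomial in the input length. For a fixed program, $h$ is constant and the running time is primitive recursive.

For the lower bounds, fix a deterministic Turing machine $\mathcal M$ with a single one-way infinite tape. A term $c(q,L,R)$ encodes its state, the reversed tape to the left of the head, and the rest of the tape. A transition from $(q,a)$ that writes $b$ and enters $q'$ is encoded, for a right or left move respectively, by the fact
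$$\mathit{step}(c(q,L,[a|R]),\,c(q',[b|L],R))\quad\text{or}\quad \mathit{step}(c(q,[C|L],[a|R]),\,c(q',L,[C,b|R])).$$
Analogous facts treat an empty third component as a blank. Let $P_k$ consist of these facts and the following rules, for $0\le i<k$:
$$\begin{array}{ll}
f_0(X,s(X)). & f_{i+1}(X,Y)\leftarrow g_i(s(X),X,Y).\\
g_i(0,X,X). & g_i(s(N),X,Z)\leftarrow f_i(X,Y),\,g_i(N,Y,Z).\\
\mathit{len}([\,],0). & \mathit{len}([A|W],s(N))\leftarrow \mathit{len}(W,N).\\
\mathit{run}(N,c(q_{\rm acc},L,R)).\quad & \mathit{run}(s(N),C)\leftarrow \mathit{step}(C,D),\,\mathit{run}(N,D).
\end{array}$$
$$\mathit{accept}(W)\leftarrow \mathit{len}(W,N),\,f_k(s(N),T),\,\mathit{run}(T,c(q_0,[\,],W)).$$

Let $\tau$ select all arguments of $\mathit{run}$ and $\mathit{accept}$, and all but the last argument of the other predicates. Let $\pi$ select first arguments. Every recursive link decreases $\pi$, and the displayed orders satisfy the binding condition. So $P_k$ is in FP2.

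By induction, $f_i$ computes $F_i$ on numerals and $g_i$ computes its iterates. Hence $P_k$ entails $\mathit{accept}(w)$ iff $\mathcal M$ accepts $w$ within $F_k(|w|+1)$ steps. For a primitive recursive language a fixed $k$ suffices, which proves (2).

For a language in ACK, let $\mathcal M$ decide it in time $F_k(k)$, with $k$ primitive recursive in $|w|$. We have
$$F_{k+1}(|w|+1)\ge F_k(F_k(1))\ge F_k(k).$$
So $w\mapsto(P_{k+1},\mathit{accept}(w))$ is the reduction required for (1). ∎

**Theorem 7.2.** *Membership in FPO and membership in FP2 are NP-complete.*

*Proof.* For FPO, guess the mode, the listings, the colouring and $\alpha\le n^2$, and check the conditions in polynomial time. For FP2, guess $\pi$, $\tau$ and the body orders.

For hardness we use monotone satisfiability, in which each clause is entirely positive or entirely negative (Garey and Johnson 1979). Given an instance with $v$ variables, take a $v$-ary predicate $p$. For $C\subseteq\{1,\dots,v\}$, let $p_C(t)$ be the $p$-atom with $t$ at the positions in $C$ and a constant elsewhere.

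For each positive clause $C$, include the fact $p_C(f(X,Y))$. For each negative clause $\{i_1,\dots,i_l\}$, include the rule
$$q\leftarrow p_{\{i_1\}}(X),\dots,p_{\{i_l\}}(X).$$

Given a satisfying assignment, let $\tau$ select the true positions. Each fact then has its variables in a $\tau$-argument, and each body can begin with an atom whose occurrence of $X$ is outside $\tau$. There is no recursion, so the program is in FP2, hence in FPO.

Conversely, suppose that the program is in FPO, and make the input positions true. If a positive clause had no input position, (C2) would force all its positions to be open, contradicting (O1). If a negative clause had only input positions, its rule would violate (C2). So the assignment satisfies every clause. ∎

**Proposition 7.3.** *Consistency becomes undecidable if any one of (C4), (O1) and (O2) is removed from the definition of FPO.*

*Proof.* Without (C4), take the rules for $\mathit{step}$ and $\mathit{run}$ above and add
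$$\mathit{bad}(N)\leftarrow \mathit{run}(N,c(q_0,[\,],[\,])),\ \mathtt{not}\,\mathit{bad}(N),$$
with the argument of $\mathit{bad}$ an input. The program is consistent iff $\mathcal M$ does not accept the empty string.

Without (O2), make all positions open and take tiles $1,\dots,k$. Use the rule $t_1(X,Y)\vee\dots\vee t_k(X,Y)$. Add the denials $\leftarrow t_i(X,Y),t_j(s(X),Y)$ for horizontally incompatible pairs, and $\leftarrow t_i(X,Y),t_j(X,s(Y))$ for vertically incompatible pairs. Since $U$ is a disjoint union of $s$-chains, the program is consistent iff the tiles can cover $\mathbb N^2$. This is undecidable (Berger 1966).

Without (O1), use $t_1(Z)\vee\dots\vee t_k(Z)$ instead, and replace each $t_i(u,v)$ in the denials by $t_i(f(u,v))$. ∎

## 8 Related work

The closest work is *FP2* (Baselice and Bonatti 2010). The norms, the binding condition and the plan of computing a relevant subprogram come from there. The main differences are these.

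- The relevant subprogram of an FP2 query is finite and ground. In FPO its grounding may be infinite and may contain infinitely many odd-cycles.
- FPO admits disjunction, subject to (C4), and call-safe first-order queries.
- FP2 obtains odd-cycles by calling an argument restricted program. In FPO, rules with odd-cycles and denials may also call FP2 predicates.

The upper bound in Theorem 7.1(2) is analogous to the classical fact that nested recursion on one variable stays primitive recursive (Péter 1967).

*FDNC and bidirectional programs* (Eiter and Šimkus 2009, 2010) and *guarded existential rules* (Gottlob et al. 2021) are the precedents for Section 6.1. Deciding stable model reasoning through tree automata or second-order logic on tree-like structures comes from this line of work. The formula expressing stability is the usual second-order one (Ferraris et al. 2011).

- FDNC is contained in FPO. Proposition 6.2(4) covers programs with one distinguished functional argument, a format used for bidirectional programs and earlier by Chomicki and Imieliński (1993).
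- Ground inference in these three classes has elementary complexity. By Theorem 7.1, inference in FPO admits no primitive recursive reduction to it.
- Guarded rules allow quantified queries over Skolem terms with several variables. Our theorem does not subsume that result.

*Termination criteria*, such as those of Greco et al. (2013) and Asuncion et al. (2019), and the grounding method of Gerlach et al. (2024), aim at finite stable models. We do not claim that FPO contains all the programs they accept. Alviano et al. (2010) decide finitely recursive queries over disjunctive programs with stratified negation. FPO requires neither stratification nor finite recursion.

## 9 Summary and conclusions

FPO extends FP2 with open arguments, disjunction and odd-cycles, and contains the argument restricted and FDNC programs. Consistency and call-safe first-order inference are decidable. For both FP2 and FPO, membership is NP-complete, call-safe inference is Ackermann-complete, and individual programs define exactly the primitive recursive languages.

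The decision procedure is designed to prove these bounds and is not practical as it stands. Theorem 5.5 makes no assumption on open arguments, so other decidable formats could take the place of (O1) and (O2). Guarded Skolem terms are a natural candidate. The exact complexity of inference for each fixed height also remains open.
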